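# A short convergence proof for the Outer Trust-Region Augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Outer Trust-Region method of Birgin, Castelani, Martinez and Martínez confines each subproblem of a safeguarded Augmented Lagrangian algorithm to a box. Its main convergence theorem concerns continuously differentiable problems and bounded sequences of iterates. Under the Constant Positive Linear Dependence condition on the relevant constraints, cluster points are stationary for the infeasibility, and feasible cluster points are KKT points. We give a short, self-contained proof of this theorem, in which one scalar sequence controls the boxes, complementarity and feasibility. The proof needs neither the convergence theory of the underlying algorithm nor the descent condition imposed on the subproblems.

**Key words:** Nonlinear programming, Augmented Lagrangians, outer trust regions, global convergence.

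## 1 Introduction

An Augmented Lagrangian method penalizes some constraints and keeps the others, called lower-level constraints, in its subproblems. In early iterations it may be drawn to very infeasible points where the objective function is very low. To prevent this, Birgin, Castelani, Martinez and Martínez [4] added a box of adjustable size to each subproblem of the algorithm of [1]. Their Theorem 3.1 says that, for bounded sequences of iterates, this Outer Trust-Region (OTR) method retains the guarantees of [1] under the Constant Positive Linear Dependence (CPLD) condition of Qi and Wei [9].

The proof in [4] has three layers:

1. A descent condition and the rule for choosing the centers of the boxes are used to show that, if the feasibility-complementarity measure $R_k$ tends to zero along a subsequence, then it tends to zero.
2. The projection onto the box is removed from the stopping test by two coordinatewise computations, one for unbounded penalty parameters $\rho_k$ and one for feasible cluster points.
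3. The conclusions are then imported from Theorems 4.1 and 4.2 of [1].

We know of no other published proof, but a shorter one can be assembled from the literature. One shows that the radii diverge, as in the proof of Theorem 4.1 of [4] on global minimization, and removes the projection. One then follows the approximate KKT analysis of [6, Theorems 4.1, 6.2 and 6.3], of which [5, Section 3] gives a recent version without lower-level constraints. Finally, one passes from approximate to exact KKT conditions as in [2, Section 4]. This route separates bounded from unbounded penalty parameters three times: for the radii, for the multipliers of inactive constraints, and for the infeasibility. It then separates bounded from unbounded multipliers.

Our proof is based on the single sequence

$$\delta_k=\min\{R_k,\ \mu_{\max}/\rho_k\},$$

where $\mu_{\max}$ is the safeguard on the inequality multipliers. The penalty update is examined once, in two sentences, to show that $\delta_k\to0$. The radii are at least a constant times $1/\delta_k$, and complementarity holds with tolerance $\delta_k$. The first layer above is not needed, and the second reduces to one triangle inequality. The third is replaced by an elementary lemma on cones, which is proved without cases and serves both parts of the theorem. The only other case distinction is whether the cluster point is feasible.

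Our contribution is this reduction, and its ingredients are known. The two thresholds combined in $\delta_k$ appear separately in [7, Lemma 3.1 and the proof of Theorem 3.5]. The lemma on cones is the fact that CPLD implies the cone-continuity property of [3]. We prove it by the Carathéodory argument used in [1, 9], together with the usual Fritz John normalization (see [8]). Division by $\rho_k$ at infeasible cluster points is standard [1, 6]. No cited result is invoked in the proofs.

Section 2 recalls the algorithm and derives two properties of its iterates. Section 3 proves the theorem, and Section 4 gives conclusions.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm, $P_B$ for the Euclidean projection onto $B$, and $a_+$ for the componentwise positive part of $a$. For a vector function $c$, the columns of $\nabla c(x)$ are the gradients $\nabla c_j(x)$. The support of a vector is the set of indices of its nonzero entries.

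## 2 Algorithm

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\quad g(x)\le0,\quad \underline h(x)=0,\quad \underline g(x)\le0. \tag{1}$$

All the functions are continuously differentiable on $\mathbb R^n$, and $h,g,\underline h,\underline g$ have $m,p,\underline m,\underline p$ components, respectively. The underlined constraints are the lower-level ones. The others enter the Augmented Lagrangian

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big).$$

The method of [4] is the following.

**Algorithm 2.1**

Fix $\tau\in[0,1)$, $\eta>1$, $\lambda_{\min}<\lambda_{\max}$, positive numbers $\mu_{\max},\beta_1,\beta_2,R_{\rm tol},\rho_1,\Delta_1$, and positive tolerances $\varepsilon_k\to0$. Take $x^0=\bar x^0\in\mathbb R^n$, $\bar\lambda^1\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^1\in[0,\mu_{\max}]^p$.

**Step 1.** *Start.* Put $R_0=\max\{R_{\rm tol},\|h(x^0)\|_\infty,\|g(x^0)_+\|_\infty\}$ and $k=1$.

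**Step 2.** *Subproblem.* Let $B_k=\{x : \|x-\bar x^{k-1}\|_\infty\le\Delta_k\}$. Find $x^k\in B_k$, $v^k\in\mathbb R^{\underline m}$ and $w^k\in\mathbb R^{\underline p}_+$ for which, writing

$$r^k=\nabla L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)+\nabla\underline h(x^k)v^k+\nabla\underline g(x^k)w^k,$$

one has

$$\|P_{B_k}(x^k-r^k)-x^k\|\le\varepsilon_k, \tag{2}$$

$$\|\underline h(x^k)\|\le\varepsilon_k,\qquad \|\underline g(x^k)_+\|_\infty\le\varepsilon_k, \tag{3}$$

$$\underline g_i(x^k)<-\varepsilon_k\ \Longrightarrow\ w_i^k=0\qquad(i=1,\dots,\underline p), \tag{4}$$

$$L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)\le L_{\rho_k}(\bar x^{k-1},\bar\lambda^k,\bar\mu^k). \tag{5}$$

**Step 3.** *Progress measure.* Put

$$V_i^k=\max\{g_i(x^k),-\bar\mu_i^k/\rho_k\}\quad(i=1,\dots,p),\qquad R_k=\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}. \tag{6}$$

**Step 4.** *Center.* Put $\bar x^k=x^k$ if $R_k=\min\{R_0,\dots,R_k\}$, and $\bar x^k=\bar x^{k-1}$ otherwise.

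**Step 5.** *Multipliers.* Put

$$\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k),\qquad \mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+, \tag{7}$$

and select $\bar\lambda^{k+1}\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^{k+1}\in[0,\mu_{\max}]^p$.

**Step 6.** *Penalty.* Put $\rho_{k+1}=\eta\rho_k$ if $k>1$ and $R_k>\tau R_{k-1}$, and $\rho_{k+1}=\rho_k$ otherwise.

**Step 7.** *Radius.* Select

$$\Delta_{k+1}\ge\max\{\beta_1/R_k,\ \beta_2\rho_{k+1}\}, \tag{8}$$

increase $k$ by one and return to Step 2.

**Remarks**

1. We allow $\Delta_k=\infty$, meaning $B_k=\mathbb R^n$, and read a positive number divided by zero as $\infty$. This gives (8) a meaning when $R_k=0$.

2. Differentiating $L_{\rho_k}$ and using (7), we get

$$r^k=\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}+\nabla g(x^k)\mu^{k+1}+\nabla\underline h(x^k)v^k+\nabla\underline g(x^k)w^k. \tag{9}$$

The first lemma contains all that we need from Steps 6 and 7. The second removes the projection from (2).

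**Lemma 2.1.** *For any sequence generated by Algorithm 2.1, the numbers $\delta_k=\min\{R_k,\mu_{\max}/\rho_k\}$ tend to zero. Moreover, $\Delta_k\to\infty$ and*

$$g_i(x^k)<-\delta_k\ \Longrightarrow\ \mu_i^{k+1}=0\qquad(i=1,\dots,p). \tag{10}$$

*Proof.* If Step 6 increases the penalty parameter infinitely often, then $\rho_k\to\infty$. If not, then $R_k\le\tau R_{k-1}$ for all large $k$, so $R_k\to0$. Hence $\delta_k\to0$.

By (8) and $\rho_{k+1}\ge\rho_k$, we have $\Delta_{k+1}\ge\min\{\beta_1,\beta_2\mu_{\max}\}/\delta_k\to\infty$.

By (6), $V_i^k$ is at least $-R_k$ and at least $-\mu_{\max}/\rho_k$, so $V_i^k\ge-\delta_k$. If $\mu_i^{k+1}>0$, then $g_i(x^k)=V_i^k$ by (6) and (7). This gives (10). □

**Lemma 2.2.** *If Algorithm 2.1 generates a bounded sequence $\{x^k\}$, then $r^k\to0$.*

*Proof.* The centers are among the points $x^0,x^1,\dots$, so $D=\sup_k\|x^k-\bar x^{k-1}\|_\infty$ is finite. Let $z^k=P_{B_k}(x^k-r^k)$. By (2) and Lemma 2.1, for large $k$,

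$$\|z^k-\bar x^{k-1}\|_\infty\le\varepsilon_k+D<\Delta_k.$$

Thus $z^k$ is interior to $B_k$. Points outside $B_k$ project onto its boundary, so $z^k=x^k-r^k$, and (2) reads $\|r^k\|\le\varepsilon_k$. □

## 3 Convergence

The theorem involves two systems of constraints, the full one and the lower-level one. We therefore begin with an arbitrary finite system of continuously differentiable constraints,

$$c_j(x)=0\quad(j\in E),\qquad c_j(x)\le0\quad(j\in I),$$

and a point $x^*$ that satisfies it. Call a vector $t=(t_j)_{j\in E\cup I}$ *admissible* if $t_j\ge0$ and $t_jc_j(x^*)=0$ for all $j\in I$. The admissible vectors form a closed cone. Define

$$C(x)=\{\nabla c(x)\,t : t\text{ admissible}\}.$$

The point $x^*$ is a *KKT point* for the minimization of $\varphi$ subject to this system if $-\nabla\varphi(x^*)\in C(x^*)$.

The system satisfies *CPLD* at $x^*$ if every set $J$ of indices of constraints active at $x^*$ has the following property: if $\nabla c(x^*)t=0$ for some admissible $t\ne0$ with support contained in $J$, then the gradients $\nabla c_j(x)$, $j\in J$, are linearly dependent for all $x$ near $x^*$.

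**Lemma 3.1.** *Suppose that CPLD holds at $x^*$. If $x^k\to x^*$, $y^k\in C(x^k)$ and $y^k\to y$, then $y\in C(x^*)$.*

*Proof.* Write $y^k=\nabla c(x^k)t^k$ with an admissible $t^k$ whose support $J_k$ is as small as possible. The gradients $\nabla c_j(x^k)$, $j\in J_k$, are linearly independent. Otherwise, take $\gamma\ne0$ supported in $J_k$ with $\nabla c(x^k)\gamma=0$, and let $s$ be a ratio $t_j^k/\gamma_j$ ($\gamma_j\neq0$) of least absolute value. Since $|s\gamma_j|\le|t_j^k|$ for all $j$, the vector $t^k-s\gamma$ is admissible, and it represents $y^k$ with a smaller support.

Pass to a subsequence on which $J_k$ is a fixed set $J$ and $(1,t^k)/\|(1,t^k)\|$ converges to a unit vector $(\alpha,t)$. Then $\alpha\ge0$, the vector $t$ is admissible and supported in $J$, and

$$\alpha y=\nabla c(x^*)\,t.$$

If $\alpha$ were zero, then $t\ne0$, and CPLD would contradict the independence just proved for large $k$. So $y=\nabla c(x^*)(t/\alpha)\in C(x^*)$. □

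We can now prove Theorem 3.1 of [4]. Infeasibility is measured by $\Phi(x)=\|h(x)\|^2+\|g(x)_+\|^2$, whose gradient is

$$\nabla\Phi(x)=2\nabla h(x)h(x)+2\nabla g(x)g(x)_+.$$

**Theorem 3.1.** *Let Algorithm 2.1 generate a bounded sequence $\{x^k\}$, and let $x^*$ be one of its cluster points.*

1. *The point $x^*$ satisfies the lower-level constraints. If these satisfy CPLD at $x^*$, then $x^*$ is a KKT point of*

$$\text{Minimize }\Phi(x)\ \text{ subject to }\ \underline h(x)=0,\quad\underline g(x)\le0. \tag{11}$$

   *With or without CPLD, if $\{\rho_k\}$ is bounded, then $x^*$ is feasible for (1).*

2. *If $x^*$ is feasible for (1) and the full system of constraints of (1) satisfies CPLD at $x^*$, then $x^*$ is a KKT point of (1).*

*Proof.* We work along a subsequence converging to $x^*$. By (3), $x^*$ satisfies the lower-level constraints. By Lemma 2.2, $r^k\to0$. The vectors $\mu^{k+1}$ and $w^k$ are nonnegative. Since $\delta_k$ and $\varepsilon_k$ tend to zero, (10) and (4) give, after discarding finitely many terms,

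$$\mu_i^{k+1}=0\ \text{ if }\ g_i(x^*)<0,\qquad w_i^k=0\ \text{ if }\ \underline g_i(x^*)<0. \tag{12}$$

*Suppose that $x^*$ is feasible for (1).* Then $\nabla\Phi(x^*)=0$, so part 1 holds with zero multipliers. By (9) and (12), the vector $r^k-\nabla f(x^k)$ lies in the cone $C(x^k)$ of the full system, and it tends to $-\nabla f(x^*)$. Lemma 3.1 gives part 2.

*Suppose that $x^*$ is infeasible for (1).* Only part 1 needs proof. By (6),

$$R_k\ge\max\{\|h(x^k)\|_\infty,\|g(x^k)_+\|_\infty\},$$

and the right-hand side has a positive limit. Therefore $\delta_k\to0$ forces $\rho_k\to\infty$, which proves the last assertion of part 1. As $\bar\lambda^k$ and $\bar\mu^k$ are bounded, (7) gives $\lambda^{k+1}/\rho_k\to h(x^*)$ and $\mu^{k+1}/\rho_k\to g(x^*)_+$. Multiplying (9) by $2/\rho_k$, we obtain

$$\frac2{\rho_k}\Big(\nabla\underline h(x^k)v^k+\nabla\underline g(x^k)w^k\Big)\longrightarrow-\nabla\Phi(x^*).$$

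By (12), the left-hand side lies in the cone $C(x^k)$ of the lower-level system. If that system satisfies CPLD at $x^*$, Lemma 3.1 shows that $x^*$ is a KKT point of (11). □

**Remarks**

1. Condition (5) was never used, and Step 4 served only to keep the centers bounded. Hence Theorem 3.1 still holds if (5) is deleted and $\{\bar x^k\}$ is any bounded sequence.

2. Deleting (5) can make Step 2 solvable when it was not. Take $n=1$, $f(x)=\underline h(x)=x$, no other constraints, $x^0=-1$, $\Delta_1=2$ and $\varepsilon_1=1/2$. Then (3) requires $|x^1|\le1/2$, while (5) requires $x^1\le-1$. Conditions (2)–(4) alone are met by $x^1=0$ and $v^1=-1$.

3. CPLD was used only through the conclusion of Lemma 3.1, which is the cone-continuity property of [3]. That weaker property can therefore replace CPLD in both parts of the theorem.

## 4 Conclusions

We have proved the main theorem of [4] under its original hypotheses, using only continuity, compactness and linear algebra. The penalty rule forces $\delta_k\to0$. For bounded iterates, this one limit makes the projection inactive, eliminates the multipliers of inactive penalized constraints, and sends the penalty parameter to infinity at infeasible cluster points. The descent condition and the particular choice of centers are not needed for the theorem, so they may be decided on practical grounds as long as the iterates and centers stay bounded.
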